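# Generic Identifiability of Nonlinear Structural Equation Models with Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed graph specifies a structural equation model in which directed edges say which variables enter each equation and bidirected edges say which errors may be dependent. For linear equations with Gaussian errors, Drton and Weihs (2015) enlarged the class of graphs known to be generically identifiable by examining ancestral subgraphs. We solve the generic identifiability problem for nonparametric equations that are smooth and monotone in a scalar error, with error densities of any fixed finite smoothness. Our graphical criterion is necessary and sufficient for all mixed graphs, including those with both confounding and feedback. It holds whenever the linear Gaussian model is generically identifiable, and in an acyclic graph one ancestral subgraph decides it for each equation. For acyclic graphs, the same criterion governs polynomial equations of sufficiently large degree. We also answer the question left open by Drton and Weihs: in the linear Gaussian model, the search over all ancestral subsets is NP-complete.

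## 1. Introduction

A structural equation model describes a random vector $X=(X_1,\dots,X_n)$ through equations

$$X_v=f_v(X_{pa(v)},\epsilon_v),\qquad v=1,\dots,n. \tag{1.1}$$

Here $pa(v)$ is the set of parents of $v$ in a mixed graph $G$, and the bidirected edges of $G$ indicate which errors may be dependent. Directed cycles represent feedback. We ask for which graphs the distribution of $X$ determines the equations at a typical parameter value. This property is called *generic identifiability*.

Most work on this question takes $f_v$ linear and $\epsilon$ Gaussian. The half-trek criterion (HTC) of Foygel, Draisma and Drton (2012) is then a sufficient condition. Drton and Weihs (2015) strengthened it by applying the decomposition of Tian (2005) to subgraphs induced by ancestral sets. Their algorithm tries two such sets each time it visits a vertex, and they asked whether all ancestral sets can be handled in polynomial time. They also observed that the decomposition is relevant to nonlinear models.

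We determine which graphs are generically identifiable, and which ancestral sets matter, once linearity and Gaussianity are removed. There are exactly two obstructions (Theorem 3.2).

1. A parent can be *absorbed* into the error of its child. This is a local condition on sibling and parent sets.
2. The equations can be permuted by an automorphism of the bidirected part. This requires directed cycles of length two.

Either obstruction also makes the linear Gaussian model unidentifiable. Hence every graph certified by any method for linear Gaussian models is generically identifiable in the nonparametric model. The converse is far from true. For acyclic graphs, we also obtain a converse to the ancestral subgraph theorem of Drton and Weihs (Corollary 3.7).

Genericity in the nonparametric model is meant in the sense of Baire category, and the equations are assumed smoother than the error density. Remark 4.4 shows that this assumption cannot simply be omitted. Theorem 5.1 gives a version for polynomial equations in which the exceptional set is algebraic and the densities may be smooth.

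Section 2 defines the models and reviews earlier work. Section 3 proves the criterion, using a theorem on independent functions of generic errors that is proved in Section 4. Section 5 treats polynomial equations. Section 6 returns to linear models and proves that the ancestral search is NP-complete. Section 7 concludes.

## 2. Preliminaries

### 2.1. Mixed Graphs

Let $G=(V,D,B)$ be a mixed graph on $V=[n]$, with directed edges $D$, bidirected edges $B$ and no self-loops. Directed cycles are allowed unless stated otherwise. Write $pa(v)$ and $sib(v)$ for the parents and siblings of $v$, and put

$$fa(v)=pa(v)\cup\{v\},\qquad Sib(v)=sib(v)\cup\{v\}.$$

The set $An(v)$ of ancestors includes $v$. These notations extend to sets by taking unions. A set $A$ is *ancestral* if $An(A)=A$, and $G_A$ denotes the subgraph it induces. A *source* is a vertex without parents. Define

$$S_v=\{u\in V: Sib(u)\subset Sib(v)\}.$$

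Sets $A$ and $A'$ are *unlinked* if $A'\cap Sib(A)=\varnothing$. A random vector $\epsilon$ is *Markov* if $\epsilon_A$ and $\epsilon_{A'}$ are independent whenever $A$ and $A'$ are unlinked (Richardson, 2003). For a Gaussian vector this says that the covariance matrix vanishes off the diagonal and off $B$.

### 2.2. Nonlinear Models

It is convenient to solve (1.1) for the errors and write the model as $r(X)=\epsilon$. Let $\mathcal C$ be the space of $C^\infty$ functions on $\mathbb R^n$ whose partial derivatives of each positive order are bounded. It is a Fréchet space under the seminorms $|g(0)|$ and $\sup|\partial^\alpha g|$, $|\alpha|\ge1$.

Let $\mathcal R$ be the set of maps $r=(r_1,\dots,r_n)$ such that

- $r_v\in\mathcal C$ depends only on $x_{fa(v)}$, and $\inf\partial_vr_v>0$;
- the Jacobian matrix $J_r$ satisfies $\inf|\det J_r|>0$.

The first condition lets us write each equation in the form (1.1), with $f_v$ increasing in $\epsilon_v$. The second is automatic for acyclic graphs. By Hadamard's global inverse function theorem, $r$ is a diffeomorphism of $\mathbb R^n$, and the components of $r^{-1}$ lie in $\mathcal C$. The set $\mathcal R$ is open in a Fréchet space. It contains the linear systems $r(x)=(I-\Lambda)^Tx-\lambda_0$.

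Fix an integer $k\ge0$. Let $\mathcal P$ be the set of $C^k$ probability densities of Markov vectors, with the topology of locally uniform convergence of derivatives up to order $k$. By Scheffé's lemma, including the $L^1$ distance in the metric does not change the topology. Independence survives weak limits, so the resulting metric is complete.

The parameter $(r,p)\in\mathcal R\times\mathcal P$ determines the distribution of $X=r^{-1}(\epsilon)$, where $\epsilon\sim p$. The *fiber* $\mathcal F(r,p)$ is the set of $r'\in\mathcal R$ that give the same distribution with some $p'\in\mathcal P$. Put $h=r'\circ r^{-1}$. The density $p'$ must be that of $h(\epsilon)$, which is automatically $C^k$. Thus

$$r'\in\mathcal F(r,p)\iff h(\epsilon)\text{ is Markov}. \tag{2.1}$$

Replacing $r_v$ by $\psi\circ r_v$ only relabels the values of $\epsilon_v$. It changes no interventional or counterfactual quantity, and we regard the two as the same equation.

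**Definition 2.1.** Equation $v$ is *identified at* $(r,p)$ if $r'_v$ is a function of $r_v$ for every $r'\in\mathcal F(r,p)$. It is *generically identifiable* if this holds on a residual set of parameters, that is, on a set containing a countable intersection of dense open sets. The graph is *generically identifiable* if all its equations are.

### 2.3. Prior Work

For linear Gaussian models, Chen (2016) applied the ancestral and Tian decompositions recursively, enumerating all ancestral sets. Kumor, Chen and Bareinboim (2019) gave an efficient extension of the HTC and proved NP-completeness of the search for determinantal instruments. Dörfler et al. (2024) placed generic identifiability in PSPACE. A complete graphical criterion is available when the directed part is a tree (arXiv:2612.49087).

The closest work is that of Tramontano, Drton and Etesami (2024), who characterize generic identifiability for *linear acyclic* equations with non-Gaussian errors. Their Assumption 1 is the linear case of our Theorem 3.3. Their "removable ancestors" of $v$ form the set $An(v)\setminus S_v$, and their Lemma 3.3 is the linear acyclic counterpart of our Theorem 3.4. We take the sets $S_v$ and this route to the fiber from them. Permutations of equations are familiar from linear cyclic models with independent errors (Lacerda et al., 2008).

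Without restrictions on the errors, Shpitser and Pearl (2006) characterize the effects that are identified at all parameter values. For monotone equations, identification results are known for particular designs, such as instrumental variables and simultaneous equations with exogenous regressors. See Chernozhukov and Hansen (2005), Matzkin (2008), Torgovitsky (2015) and Nasr-Esfahany, Alizadeh and Shah (2023). Benkard and Berry (2006) showed that, in nonlinear systems, independence does not in general force derivatives to vanish. Andrews (2017) studies genericity of the completeness conditions used for instruments.

In nonlinear independent component analysis, Manring and Huang (2026) obtain identifiability from analytic mixing and source densities with kinks. Theorem 3.3 also exploits a difference in smoothness, but concerns dependent errors and generic densities.

## 3. A Complete Criterion

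**Definition 3.1.** A parent $u$ of $v$ is *absorbable* if

$$An(u)\subset S_v,\qquad\text{or}\qquad u\in S_v\ \text{ and }\ fa(u)\subset fa(v).$$

A *symmetry* of $G$ is an automorphism $\pi$ of $(V,B)$ with $fa(\pi(v))=fa(v)$ for all $v$.

An absorbable parent of $v$ is also a sibling of $v$. If a symmetry moves $v$, then $v\to\pi(v)\to v$.

**Theorem 3.2.** *A mixed graph is generically identifiable if and only if no vertex has an absorbable parent and the identity is the only symmetry. More precisely:*

1. *If $v$ has an absorbable parent, then every fiber contains infinitely many different equations for $v$.*
2. *Suppose no vertex has an absorbable parent. For generic $(r,p)$, every $r'\in\mathcal F(r,p)$ has the form $r'_v=\psi_v\circ r_{\pi(v)}$, $v\in V$, for some symmetry $\pi$. On a nonempty open set of parameters, every symmetry occurs.*
3. *If $v$ has no absorbable parent and lies on no directed cycle of length two, then equation $v$ is generically identifiable, whether or not the other equations are.*

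The proof treats the errors and the equations separately. The result on errors is the following nonlinear analogue of the Darmois–Skitovich theorem, proved in Section 4.

**Theorem 3.3.** *There is a residual set $\mathcal P_*\subset\mathcal P$ with the following property. If $\epsilon\sim p\in\mathcal P_*$, $a,b\in\mathcal C$, and $a(\epsilon)$ and $b(\epsilon)$ are independent, then*

$$\partial_ua\cdot\partial_wb\equiv0\qquad\text{for all }u\in V,\ w\in Sib(u).$$

This determines the fiber for *every* system of equations.

**Theorem 3.4.** *Let $r,r'\in\mathcal R$ and $h=r'\circ r^{-1}$. Consider the condition*

$$\text{for some automorphism }\pi\text{ of }(V,B),\text{ each }h_v(e)\text{ depends only on }e_{S_{\pi(v)}}. \tag{3.1}$$

*If (3.1) holds, then $r'\in\mathcal F(r,p)$ for all $p\in\mathcal P$. Conversely, if $p\in\mathcal P_*$ and $r'\in\mathcal F(r,p)$, then (3.1) holds with a $\pi$ such that $\partial_{\pi(v)}h_v(0)\ne0$ for all $v$.*

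*Proof.* Suppose $u\in S_v$, $u'\in S_{v'}$ and $u'\in Sib(u)$. Then $u'\in Sib(v)$, so $v\in Sib(u')\subset Sib(v')$. Consequently, if $A$ and $A'$ are unlinked, so are $\bigcup_{v\in A}S_{\pi(v)}$ and $\bigcup_{v\in A'}S_{\pi(v)}$. Under (3.1) the vector $h(\epsilon)$ is therefore Markov, and (2.1) applies.

For the converse, fix $e$. Since $J_h(e)$ is invertible, there is a permutation $\pi$ with $\partial_{\pi(v)}h_v(e)\ne0$ for all $v$. If $v'\notin Sib(v)$, then $h_v(\epsilon)$ and $h_{v'}(\epsilon)$ are independent. Theorem 3.3 gives

$$\partial_ih_v(e)\ne0\ \Longrightarrow\ \pi(v')\notin Sib(i)\ \text{ for all }v'\notin Sib(v).$$

Taking $i=\pi(v)$ shows that $\pi$ maps non-edges of $B$ to non-edges. By counting, $\pi$ is an automorphism. The implication then says that $Sib(i)\subset Sib(\pi(v))$, and hence

$$Sib(\pi(v))=\bigcup\{Sib(i):\partial_ih_v(e)\ne0\}.$$

The right side does not involve the choice of $\pi$. The same $\pi$ serves at all points near $e$, so the right side is locally constant in $e$, and thus constant. The permutation chosen at $e=0$ satisfies (3.1). ∎

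By Theorem 3.4, $r'_v$ must be a function of certain variables and also a function of certain errors. We now find all such functions for generic $r$. For $P,S\subset V$, put

$$U=\{u\in P:An(u)\subset S\},\qquad W=\{u\in S:fa(u)\subset P\}.$$

Let $J$ be an invertible matrix whose row $J_u$ is supported on $fa(u)$ for each $u$. Write $\mathbf 1_u$ for the $u$th unit row vector, and define

$$E_{P,S}(J)=\operatorname{span}\big(\{\mathbf 1_u:u\in U\}\cup\{J_u:u\in W\}\big).$$

For ancestral $A$, the rows $J_u$, $u\in A$, span $\mathbb R^A$. Therefore

$$E_{P,S}(J)\subset\mathbb R^P\cap\operatorname{span}\{J_u:u\in W\cup An(U)\},\qquad W\cup An(U)\subset S. \tag{3.2}$$

Moreover, $W\cap An(U)\subset U$, and $fa(u)\subset U$ for $u\in W\cap U$. So the vectors $\mathbf 1_u$, $u\in U$, and $J_u$, $u\in W\setminus U$, form a basis of $E_{P,S}(J)$. Its dimension is always $|U\cup W|$.

**Proposition 3.5.** *There is a residual set $\mathcal R_*\subset\mathcal R$ such that the following holds for $r\in\mathcal R_*$ and all $P,S$. If a smooth function $g$ depends only on $x_P$ and $g\circ r^{-1}$ depends only on $e_S$, then $\nabla g(x)\in E_{P,S}(J_r(x))$ for all $x$.*

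*Proof.* Let $F=\{u:fa(u)\subset P\}$ and $T=(P\cap S)\setminus(U\cup W)$. Note that $S\cap F=W$ and $T\cap F=\varnothing$.

A *configuration* is a tuple of matrices $(J^j)_{j\in\{0\}\cup T}$ such that row $u$ of each matrix is supported on $fa(u)$ and the rows indexed by $F$ do not depend on $j$. If the matrices are invertible, they have a common space $E=E_{P,S}(J^j)$. By (3.2), $E$ is contained in

$$K=\{\xi\in\mathbb R^P:\ (\xi(J^j)^{-1})_{V\setminus S}=0\text{ for all }j\}.$$

Call the configuration *good* if its matrices are invertible and $K=E$. Since $\dim E$ is constant, this is a maximal rank condition. The good configurations thus form a Zariski open set. We show that it is nonempty.

Call row $u$ *on* if it equals $\mathbf 1_u-\frac1{2n}\sum_{i\in pa(u)}\mathbf 1_i$, and *off* if it equals $\mathbf 1_u$. In $J^0$, turn on exactly the rows in $F$. Each $u\in T$ has an ancestor outside $S$. Choose a shortest directed path from $V\setminus S$ to $u$, with first vertex $z_u$ and length $d_u$. In $J^u$, turn on exactly the rows in $F$ and the rows on this path. The Neumann series shows that all these matrices are invertible and that $(J^u)^{-1}_{u,z_u}>0$.

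Let $\xi\in K$. The condition for $J^0$ writes $\xi$ as a combination of rows indexed by $W$ and unit vectors indexed by $S\setminus F$. After subtracting an element of $E$, we may assume that $\xi$ is supported on $T$. If $\xi\ne0$, choose $u$ in its support with $d_u$ minimal. No other $u'$ in the support lies in $F$ or on the chosen path to $u$. So row $u'$ of $J^u$, and hence of its inverse, is $\mathbf 1_{u'}$. This gives

$$(\xi(J^u)^{-1})_{z_u}=\xi_u\,(J^u)^{-1}_{u,z_u}\ne0,$$

a contradiction. The configuration is good.

Now fix $y\in\mathbb Q^P$. Let $x^j$ agree with $y$ on $P$ and have all other coordinates equal to $j$. The matrices $J_r(x^j)$ form a configuration. For $u\notin F$, the points $x^j_{fa(u)}$ are distinct. By adding bump functions to the $r_u$, we can therefore move the configuration in any direction. Hence the set of $r$ for which it is good is open and dense. Let $\mathcal R_*$ be the intersection of these sets over all $P,S,y$.

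For $g$ as in the statement, $\xi=\nabla g(x^j)$ does not depend on $j$, and it lies in $K$ by the chain rule. So $\xi\in E$. Both $\nabla g(x)$ and $E_{P,S}(J_r(x))$ depend only on $x_P$, and both vary continuously. The conclusion extends from rational $x_P$ to all $x$. ∎

*Proof of Theorem 3.2.* (1) Let $u$ be an absorbable parent of $v$. Put $g=x_u$ if $An(u)\subset S_v$, and $g=r_u$ otherwise. Then $g$ depends only on $x_{fa(v)}$, and $g\circ r^{-1}$ depends only on $e_{S_v}$. For small $|t|$, replacing $r_v$ by $r_v+tg$ gives an element of $\mathcal R$. It satisfies (3.1) with $\pi$ the identity, so it lies in the fiber. The gradients of $g$ and $r_v$ are linearly independent, so different values of $t$ give different equations.

For (2) and (3), let $(r,p)\in\mathcal R_*\times\mathcal P_*$ and $r'\in\mathcal F(r,p)$. Take $\pi$ from Theorem 3.4. Proposition 3.5 gives

$$\nabla r'_v\in E_{fa(v),S_{\pi(v)}}(J_r)\qquad\text{for all }v. \tag{3.3}$$

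We also record that

$$E_{fa(z),S_z}(J_r)=\operatorname{span}(\nabla r_z)\quad\text{if }z\text{ has no absorbable parent}. \tag{3.4}$$

Indeed, in that case $W=\{z\}$ and $U\subset\{z\}$, and $z\in U$ is possible only if $z$ is a source. Finally, if $\nabla r'_v\in\operatorname{span}(\nabla r_z)$ everywhere, then $h_v$ depends only on $e_z$, so $r'_v$ is a function of $r_z$.

(2) If $s$ is a source, then $h_s$ depends only on $e_s$, so $\pi(s)=s$. Let $v$ be any vertex and $z=\pi(v)$. If $z$ is a source, then $v=z$.

Otherwise, expand $\nabla r'_v$ at $r^{-1}(0)$ in the basis $\nabla r_1,\dots,\nabla r_n$. The coefficient of $\nabla r_z$ is $\partial_zh_v(0)\ne0$. By (3.2) and (3.3), $z\in W\cup An(U)$, where $U$ and $W$ belong to the pair $(fa(v),S_z)$. If $z\in An(U)$, then $An(z)\subset S_z$, and every parent of $z$ is absorbable. This is excluded, so $z\in W$.

In all cases $fa(\pi(v))\subset fa(v)$. Summing cardinalities over $v$ shows that equality holds throughout, so $\pi$ is a symmetry. Now (3.3) and (3.4) show that $r'_v$ is a function of $r_{\pi(v)}$.

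For the last claim in (2), take an invertible linear system in which all permitted coefficients of each $r_v$ are positive. For every $r$ near it and every symmetry $\pi$, the system $r'_v=r_{\pi(v)}$ lies in $\mathcal R$ and satisfies (3.1).

(3) Let $U$ and $W$ belong to $(fa(v),S_{\pi(v)})$. Since $\partial_vr'_v>0$, (3.3) implies that $v\in U$ or that $v\in fa(u)$ for some $u\in W$. In the second case we also have $u\in fa(v)$, which forces $u=v$. Either way, $Sib(v)\subset Sib(\pi(v))$. These sets have equal size, so $S_{\pi(v)}=S_v$. Apply (3.3) and (3.4).

The first sentence of the theorem follows from (1) and (2), since a residual set meets every nonempty open set. ∎

**Example 3.6.** Consider $z\to u_i\to v$ for $i=1,\dots,q$, with bidirected edges between all pairs of vertices other than $z$. No $u_i$ is absorbable, because $z\in An(u_i)\setminus S_v$ and $z\in fa(u_i)\setminus fa(v)$. The graph is generically identifiable for every $q$. For $q\ge2$, the linear model is unidentifiable under any error distribution, since some combination of the $X_{u_i}$ does not involve $X_z$ and can be added to $\epsilon_v$. Adding the edge $z\to v$ makes every $u_i$ absorbable.

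For a cyclic example, take all directed edges on five vertices and let $(V,B)$ be a 5-cycle. No parent is absorbable, but there are ten symmetries. A generic distribution is compatible with at most ten systems of equations, and with exactly ten on an open set of parameters, apart from a meager subset.

Drton and Weihs showed that identifiability passes from an ancestral subgraph to the whole graph. Here a converse holds, based on the set $An(v)\cup sib(An(v))$ that appears in their algorithm.

**Corollary 3.7.** *Suppose $v$ lies on no directed cycle of length two, and let $A$ be an ancestral set containing $An(v)\cup sib(An(v))$. Equation $v$ is generically identifiable in $G$ if and only if it is generically identifiable in $G_A$.*

*Proof.* Absorbability of the parents of $v$ depends only on the sets $fa(w)$ and $Sib(w)$ for $w\in An(v)$. These are the same in both graphs. ∎

**Corollary 3.8.** *If the linear Gaussian model of $G$ is generically identifiable, then $G$ is generically identifiable in the sense of Definition 2.1.*

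*Proof.* For linear $r$, the alternatives $r_v+tg$ and $(r_{\pi(v)})_v$ constructed above are linear and have Gaussian Markov errors. For generic coefficients, they can be rescaled so that $x_v$ has coefficient one in equation $v$. An absorbable parent or a nontrivial symmetry thus gives a second parameter value with the same distribution. ∎

**Proposition 3.9.** *The criterion can be checked in time $\mathcal O(n^3)$ for graphs without directed cycles of length two, and in quasi-polynomial time in general. The general problem is at least as hard as deciding whether an undirected graph has no nontrivial automorphism.*

*Proof.* All sets $S_v$ and $An(v)$, and then all absorbable parents, can be found in time $\mathcal O(n^3)$. The symmetries are the automorphisms of $(V,B)$ that preserve the coloring $v\mapsto fa(v)$. Their existence can be tested with polynomially many calls to the quasi-polynomial isomorphism algorithm of Babai (2016).

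Given an undirected graph $H$, make its edges bidirected and attach a new vertex $u'\leftrightarrow u$ to each vertex $u$. Insert all directed edges among the old vertices and all directed edges among the new ones. No parent of a vertex $v$ lies in $S_v$, and the symmetries correspond exactly to the automorphisms of $H$. ∎

## 4. Independent Functions of Generic Errors

We now prove Theorem 3.3. We first cover the offending pairs $(a,b)$ by countably many compact classes. We then show that each class contains too few functions to accommodate all small perturbations of a density.

**Lemma 4.1.** *Smooth compactly supported densities are dense in $\mathcal P$. The Markov property is preserved if the coordinates in a clique of $(V,B)$ are replaced, with some fixed probability, by an independent random vector.*

*Proof.* Clip each coordinate to a large interval and add small, independent, smooth and compactly supported noise. This preserves the Markov property and approximates the density in $C^k$ on any given compact set. For the second claim, a clique meets at most one of two unlinked sets. ∎

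Put $m=2n(n+2)(nk+3n+1)$. Fix $u$ and $w\in Sib(u)$, and let $T_1=\{u,w\}$, which may be a singleton. A *frame* consists of

- a set $T\supset T_1$, for which we put $s=1+|T\setminus T_1|$ and $R=2^s+1$;
- rational points $z^1,\dots,z^R\in\mathbb R^T$ that agree outside $T_1$;
- a rational $\theta\in[0,1]$ and a positive integer $L$.

There are countably many frames. Let $Q_j=z^j+[0,1/L]^T$. A pair $H=(a,b)$ of functions in $\mathcal C$ *fits* the frame if:

(a) $|H(0)|\le L$, and all partial derivatives of orders $1,\dots,m$ are bounded by $L$;

(b) on each $Q_j\times\mathbb R^{V\setminus T}$, $H$ is a function of $e_T$ alone;

(c) $\ell=a+\theta b$ satisfies $|\partial_i\ell|\ge1/L$ on $Q_j$ for all $j$ and all $i\in T$;

(d) for $j\ne l$, the sets $a(Q_j)$ and $a(Q_l)$ are at distance at least $1/L$, and likewise for $b$.

**Lemma 4.2.** *If $\partial_ua\cdot\partial_wb\not\equiv0$, then $(a,b)$ fits some frame.*

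*Proof.* Choose $T\supset T_1$ maximal such that the open set

$$O=\{e:\ \partial_ua(e)\,\partial_wb(e)\ne0,\ \ \partial_iH(e)\ne0\text{ for all }i\in T\}$$

is nonempty. By maximality, $\partial_jH=0$ on $O$ for $j\notin T$. Hence also $\partial_jJ_H=0$ on $O$.

Fix $e\in O$ and consider the slice of all points that agree with $e$ on $T$. The points of the slice where $J_H=J_H(e)$ form a closed set. They lie in $O$, since membership in $O$ depends only on $J_H$. They therefore also form an open subset of the slice, and so fill it. Thus $O=O'\times\mathbb R^{V\setminus T}$, and $H$ depends only on $e_T$ there.

At a rational point of $O'$, choose a rational direction in $\mathbb R^{T_1}$ along which both $a$ and $b$ have nonzero derivative. Small steps in that direction give $z^1,\dots,z^R\in O'$ with distinct values of $a$ and distinct values of $b$. All but finitely many $\theta$ make every $\partial_i\ell(z^j)$, $i\in T$, nonzero. Conditions (a)–(d) then hold for large $L$. ∎

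Fix a frame. Let $\mathcal K$ be the closure of the set of pairs that fit it, under locally uniform convergence of functions and first derivatives. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact. Its members satisfy (b)–(d) and are uniformly Lipschitz.

We use the entropy bound of Kolmogorov and Tikhomirov (1959). On a fixed cube in $\mathbb R^n$, the functions whose derivatives up to order $m$ obey a fixed bound can be covered by $\exp(\mathcal O(\gamma^{-n/m}))$ sets of diameter $\gamma$ in the supremum norm. The same bound holds for $\mathcal K$.

**Lemma 4.3.** *The set $\mathcal B$ of $p\in\mathcal P$ under which $a(\epsilon)$ and $b(\epsilon)$ are independent for some $(a,b)\in\mathcal K$ is closed and has empty interior.*

*Proof.* Closedness follows from compactness of $\mathcal K$, since independence survives weak limits. Suppose $\mathcal B$ has an interior point. By Lemma 4.1, it has a smooth compactly supported interior point $p_0$. For a large integer $N$, put

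$$\rho=\frac1{2LN},\qquad\tau=N^{-n-2},\qquad\delta=\tau^{k+3},\qquad\gamma=\tau\delta^n.$$

Implied constants below do not depend on $N$.

*Step 1: many small perturbations.* For $c\in\{0,1\}^N$, let $\xi_c$ be uniform on the $N$ points $(2i+c_i)\rho$, $0\le i<N$. Let $T_2,\dots,T_s$ be the singletons of $T\setminus T_1$. Define a probability measure $\mu_{t,c}$ on $\mathbb R^{T_t}$ as follows.

- For $t\ge2$, it is the law of $z^1_{T_t}+\xi_c$.
- For $t=1$, it is the law of $z^j_{T_1}+\xi_c\mathbf 1_u$, with $j$ independent and uniform on $[R]$.

Fix a smooth density supported on $[0,1]$. Let $q_{t,c}$ be the density obtained from $\mu_{t,c}$ by adding, in each coordinate, $\tau$ times an independent draw from it. For large $N$ we have $\tau\le\rho$, so any product $\prod_tq_{t,c_t}$ is supported on $\bigcup_jQ_j$. Also $\|q_{t,c}\|_{C^k}=\mathcal O(\tau^{-k-2})$.

Given $\mathbf c=(c_1,\dots,c_s)$, draw $\epsilon\sim p_0$. Independently for each $t$, replace $\epsilon_{T_t}$ with probability $\delta$ by a draw from $q_{t,c_t}$. The resulting density is

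$$p_{\mathbf c}=\sum_{I\subset[s]}\delta^{|I|}(1-\delta)^{s-|I|}\Big(\prod_{t\in I}q_{t,c_t}\Big)\,p_0^I, \tag{4.1}$$

where $p_0^I$ is the marginal of $p_0$ on the coordinates outside $\bigcup_{t\in I}T_t$. It belongs to $\mathcal P$ by Lemma 4.1, and $\|p_{\mathbf c}-p_0\|_{C^k}=\mathcal O(\tau)$. For large $N$, every $p_{\mathbf c}$ thus lies in $\mathcal B$. Choose a corresponding pair $H_{\mathbf c}\in\mathcal K$.

*Step 2: a box of perturbations with nearly the same pair.* All $p_{\mathbf c}$ are supported in one cube $Q$ that does not depend on $N$. Partition $\mathcal K$ into $M$ sets of diameter at most $\gamma$ on $Q$. Our choice of $m$ gives $\gamma^{-n/m}=\sqrt N$, so we may take $\log M=\mathcal O(\sqrt N)$. Some part contains $H_{\mathbf c}$ for a fraction at least $1/M$ of all $\mathbf c$.

We apply the box argument of Erdős (1964). Choose $c_t^0,c_t^1\in\{0,1\}^N$, $t\in[s]$, independently and uniformly. For $\sigma\in\{0,1\}^s$, put $\mathbf c^\sigma=(c_t^{\sigma_t})_t$. By $s$ applications of the Cauchy–Schwarz inequality, all $2^s$ pairs $H_{\mathbf c^\sigma}$ lie in that part with probability at least $M^{-2^s}$. The probability that $c_t^0=c_t^1$ for some $t$ is at most $s2^{-N}$, which is smaller for large $N$.

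We may therefore fix a choice with $c_t^0\ne c_t^1$ for all $t$, such that every $H_{\mathbf c^\sigma}$ is within $\gamma$ of a single $H=(a,b)\in\mathcal K$ on $Q$. In the alternating sum of (4.1), only $I=[s]$ survives:

$$\sum_\sigma(-1)^{|\sigma|}p_{\mathbf c^\sigma}=\delta^s\prod_{t=1}^s\big(q_{t,c_t^0}-q_{t,c_t^1}\big)\,p_0^{[s]}. \tag{4.2}$$

*Step 3: isolated atoms.* Let $\nu=\bigotimes_t(\mu_{t,c_t^0}-\mu_{t,c_t^1})$. This signed measure has total variation at most $2^s$. The cubes $Q_j$ are disjoint by (d). Within $Q_j$, the support of $\nu$ is a nonempty product set $Z_j$ in a grid of spacing $\rho$, and each of its points has mass $\pm1/(RN^s)$.

By (c), $\ell$ is strictly monotone in each coordinate on $Q_j$. So there is a corner $y^j\in Z_j$ with $\ell(y^j)-\ell(y)\ge\rho/L$ for all other $y\in Z_j$. For each such $y$, either $a(y)$ differs from $a(y^j)$ or $b(y)$ differs from $b(y^j)$ by at least $\eta=\rho/(2L)$. Define

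$$\phi_j(x)=\big(1-|x-a(y^j)|/\eta\big)_+,\qquad\chi_j(x)=\big(1-|x-b(y^j)|/\eta\big)_+.$$

Together with (d), this shows that the $R\times R$ matrix

$$\Delta=RN^s\Big(\int\phi_j(a)\chi_l(b)\,d\nu\Big)_{j,l}$$

is diagonal with diagonal entries $\pm1$.

*Step 4: a rank contradiction.* Let $A^\sigma$ be the matrix of the expectations of $\phi_j(a^\sigma)\chi_l(b^\sigma)$ under $p_{\mathbf c^\sigma}$, where $(a^\sigma,b^\sigma)=H_{\mathbf c^\sigma}$. By independence, $A^\sigma$ has rank at most one.

The functions $\phi_j$ and $\chi_l$ have Lipschitz constant $\mathcal O(N)$. Replacing each $H_{\mathbf c^\sigma}$ by $H$ changes the entries of $A^\sigma$ by $\mathcal O(N\gamma)$. We may then apply (4.2) and integrate out the coordinates outside $T$ using (b). Replacing the smoothed measure by $\nu$ changes the remaining integral by $\mathcal O(N\tau)$. Since $s\le n$,

$$RN^s\delta^{-s}\sum_\sigma(-1)^{|\sigma|}A^\sigma=\Delta+\mathcal O(N^{s+1}\gamma\delta^{-s})+\mathcal O(N^{s+1}\tau)=\Delta+\mathcal O(1/N).$$

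The left side has rank at most $2^s$. For large $N$, the right side has rank $R=2^s+1$. This is a contradiction. ∎

*Proof of Theorem 3.3.* Remove from $\mathcal P$ the sets $\mathcal B$ for all $u$, all $w\in Sib(u)$ and all frames. The remainder is residual by Lemma 4.3, and it has the required property by Lemma 4.2. ∎

**Remark 4.4.** The order $k$ may be arbitrarily large, but it must be finite. Take two independent errors with positive $C^\infty$ densities. Transform them to uniform variables, apply an area-preserving twist supported in a small disc, and transform back. This is a construction of the type used by Hyvärinen and Pajunen (1999). It gives a smooth map that mixes the errors and preserves their distribution, so Theorem 3.3 fails for $k=\infty$. Taking the twist close to the identity shows that Theorem 3.2(2) then fails for the directed 2-cycle.

## 5. Polynomial Equations

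In this section $G$ is acyclic and

$$X_v=f_v(X_{pa(v)})+\epsilon_v,$$

where $f_v$ is a polynomial of degree at most $d$ without constant term, and $\epsilon$ is Markov with finite moments of all orders. The joint cumulant $\kappa_\alpha$ of $\epsilon$, $\alpha\in\mathbb N^n$, vanishes unless the support of $\alpha$ is connected in $(V,B)$. Call the remaining cumulants *free*.

The free cumulants up to any given order range over a set with nonempty interior. To see this, let $\alpha$ have connected support $C$. Perturb the standard normal density by

$$t\prod_{i\in C}\chi_i(e_i)\prod_{i\notin C}\varphi(e_i),$$

where $\varphi$ is the univariate standard normal density and $\chi_i$ is a smooth compactly supported function whose first nonzero moment has order $\alpha_i$. For small $|t|$ this gives a Markov density. It changes $\kappa_\alpha$ by a nonzero multiple of $t$, and changes $\kappa_\beta$ only if $\beta\ge\alpha$. Adding independent vectors of this kind, one for each $\alpha$, gives a map to the free cumulants with a nonsingular triangular Jacobian.

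**Theorem 5.1.** *Let $d\ge n$. There is a nonzero polynomial $\Pi$ in the coefficients of $f$ and finitely many free cumulants with the following property. Whenever $\Pi\ne0$, the distribution of $X$ determines $f_v$ for every vertex $v$ without an absorbable parent. If $v$ has an absorbable parent, then $f_v$ is never determined.*

*Proof.* Put $r_v=x_v-f_v$. The alternatives $r_v+tg$ in the proof of Theorem 3.2(1) remain in the polynomial model, which proves the last sentence.

For the first claim, let $r'$ give the same distribution and put $h=r'\circ r^{-1}$. Each $h_z$ has degree at most $d^n$ and equals $e_z$ plus a polynomial in the other variables.

*Errors.* Fix $z$. Let $a$ be $e_z$ plus a polynomial in the other variables, and let $b$ be any polynomial, both of degree at most $d^n$ and with unknown coefficients. Treat the free cumulants as indeterminates. Consider the equations

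$$\operatorname{Cov}(a^i,b^i)=0,\qquad i=1,2,\dots$$

over the algebraic closure of $\mathbb Q(\kappa)$. We claim that in every solution, $b$ involves no $e_w$ with $w\in Sib(z)$.

Suppose that it involves such an $e_w$. For some $i$, the coefficients of $a$ and $b$ are algebraic over the cumulants of order below $i$. Then $\operatorname{Cov}(a^i,b^i)$ vanishes identically as a polynomial in the free cumulants of order at least $i$.

Give the variables positive, rationally independent weights $\omega$. Make $\omega_z$ much larger than all others and, if $w\neq z$, make $\omega_w$ much larger than the remaining ones. The leading term of $a$ is $e_z$, and that of $b$ is $c\,e^\beta$ with $c\ne0$ and $\beta_z+\beta_w>0$. Give $\kappa_\alpha$ weight $\langle\omega,\alpha\rangle$ for $|\alpha|\ge i$.

By the moment–cumulant formula, the part of the covariance of weight $i\omega_z+i\langle\omega,\beta\rangle$ is $c^i$ times a sum of products of cumulants. The sum runs over partitions of the factors of $e_z^i\cdot e^{i\beta}$ whose blocks have size at least $i$ and connected support, with some block meeting both groups of factors. Such a partition exists. Choose $w'\in\{z,w\}$ with $\beta_{w'}>0$, and join $e_z^i$ with all factors $e_{w'}$ of $e^{i\beta}$. Give every other variable of $e^{i\beta}$ its own block. All terms have positive coefficients, so the sum is nonzero. This proves the claim.

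By the Nullstellensatz, a power of each forbidden coefficient of $b$ lies in the ideal generated by finitely many of the covariances. Clearing denominators gives a nonzero polynomial in finitely many cumulants, off whose zero set the claim holds for real parameters. Apply this with $a=h_z$ and $b=h_v$ for all $z\notin Sib(v)$. It follows that $h_v$ depends only on $e_{S_v}$.

*Equations.* Repeat the proof of Proposition 3.5 with $P=fa(v)$, $S=S_v$ and $y=0$. The matrices now have unit diagonal, and the rows that do not depend on $j$ are those in $F=\{u:pa(u)\subset P\}$.

The same configuration is good. The only new point concerns the rows of $J^0$ indexed by $u\in(S\cap F)\setminus P$. They cannot occur in the expansion of $\xi\in\mathbb R^P$, because no other row of $J^0$ has a nonzero entry in column $u$.

There are at most $n$ points $x^j$, and they are collinear. Gradients at $n$ distinct collinear points can be prescribed freely by a polynomial of degree $n$: use a polynomial in the coordinate along the line, plus terms linear in the transverse coordinates. Hence the configuration is good outside a proper algebraic set of coefficients. By continuity, it is then also good for $y$ near $0$.

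If $v$ has no absorbable parent, (3.4) now gives $\nabla r'_v\in\operatorname{span}(\nabla r_v)$ on an open set. Both gradients have $v$th coordinate one, so $f'_v=f_v$. Take $\Pi$ to be the product of the finitely many polynomials obtained. ∎

## 6. Ancestral Search in Linear Models

Corollary 3.7 shows that one ancestral set per equation suffices in the nonlinear acyclic model. We now show that the search considered by Drton and Weihs for linear Gaussian models is intractable.

A *half-trek* from $y$ to $w$ is a possibly trivial directed path from $y$ to $w$, or an edge $y\leftrightarrow u$ followed by such a path from $u$ to $w$. Its *right side* is the vertex set of the directed path. A set $Y$ *satisfies the HTC* for $v$ if $Y\cap Sib(v)=\varnothing$ and half-treks with disjoint right sides join $Y$ bijectively to $pa(v)$.

For a connected component $C$ of $(V,B)$, the *mixed component* has vertex set $C\cup pa(C)$. Its edges are the directed edges into $C$ and the bidirected edges within $C$.

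A *piece* of an acyclic graph $G$ is obtained by repeatedly passing to an ancestral subgraph or a mixed component. All vertices of $G$ are *active*. A vertex stays active in an ancestral subgraph that contains it, and in the mixed component of its own $C$. The edges of a piece are the directed edges into active vertices and the bidirected edges between active vertices. Induction on the number of operations gives:

$$\text{a vertex with an active child and an active sibling is active.} \tag{6.1}$$

Initially the sources of $G$ are *solved*. A vertex $v$ becomes solved if it is active in a piece in which some $Y$ satisfies the HTC for $v$, subject to one restriction. Every member of $Y$ that is reached from $v$ by a half-trek in the piece must be solved already or be a source of the piece. This is the combination of ancestral subgraphs, Tian's decomposition and the HTC-algorithm about which Drton and Weihs ask.

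**Theorem 6.1.** *Deciding whether all vertices of an acyclic mixed graph become solved is NP-complete. This remains true if the only pieces allowed are mixed components of ancestral subgraphs.*

*Proof.* An operation that changes a piece removes or deactivates a vertex. So every piece is reached in at most $2n$ steps, and the problem is in NP.

Consider a 3-CNF formula with clauses $1,\dots,q$. Create vertices $v,y,b,g,t$, a vertex $c_j$ for each clause, and vertices $a_o,z_o$ for each occurrence $o$ of a literal. The sources are $b$, $g$ and the $c_j$. The other parent sets are

$$pa(v)=\{c_1,\dots,c_q,b,y\},\quad pa(y)=pa(a_o)=\{b,g\},\quad pa(z_o)=\{a_o\},\quad pa(t)=\{g,v\}.$$

The bidirected edges are

- $v\leftrightarrow g\leftrightarrow t\leftrightarrow b\leftrightarrow y$, all $v\leftrightarrow c_j$, and all $b\leftrightarrow a_o$;
- $c_j\leftrightarrow z_o$ when $o$ belongs to clause $j$;
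- $a_o\leftrightarrow z_{o'}$ when $o$ and $o'$ are complementary literals.

The graph is acyclic, and its bidirected part is connected.

Suppose the formula is satisfiable, and choose a true occurrence $o_j$ in each clause. In the subgraph induced by $An(\{v,z_{o_1},\dots,z_{o_q}\})$, the bidirected component of $v$ consists of $v$, $g$, the $c_j$ and the $z_{o_j}$. In its mixed component, $Y=\{z_{o_1},\dots,z_{o_q},b,y\}$ satisfies the HTC for $v$, and no member of $Y$ is reached from $v$. So $v$ is solved. Then, in $G$ itself, we solve $t$ using $\{v,c_1\}$, next $y$ and all $a_o$ using $\{g,t\}$, and finally each $z_o$ using $\{a_o\}$.

Suppose the formula is unsatisfiable. We show that none of $v,t,y$ and the $a_o$ can be the first of these vertices to be solved. Consider any piece. By (6.1), if $t$ is active, then so are $g$, $v$ and $b$.

*The vertex $t$.* A half-trek to the source $g$ that starts outside $Sib(t)$ must start at $v$. But $v$ is unsolved and is reached by $t\leftrightarrow b\to v$.

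*A vertex $w$ equal to $y$ or some $a_o$.* By (6.1), $b$ is active. A half-trek to the source $b$ that starts outside $Sib(w)$ must start at another active sibling of $b$. All of these are unsolved. They are reached by $w\leftrightarrow b\to y$, by $w\leftrightarrow b\to a_o$, or by $w\leftrightarrow b\to v\to t$.

*The vertex $v$.* The half-trek to each $c_j$ must start at an active $z_o$ in clause $j$. Since the formula is unsatisfiable, two complementary vertices $z_o,z_{o'}$ are active. By (6.1), $a_o$, $b$, $y$ and $g$ are active in turn.

A half-trek to $b$ or $y$ that starts outside $Sib(v)$ must start at $b$, at $y$, or at an active vertex among $t$ and the $a_o$. Except for $b$, all of these are unsolved and are reached through $v\leftrightarrow g$ and one directed edge. So only one starting vertex is available for the two parents $b$ and $y$. ∎

Theorem 6.1 concerns this exact combination of rules. It does not exclude a polynomial-time test that certifies a larger class of graphs.

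## 7. Conclusion

For smooth monotone equations with generic errors of finite smoothness, absorbable parents and symmetries are the only obstructions to identifiability in a mixed graph (Theorem 3.2). Theorem 3.4 describes the fiber for every system of equations, including linear ones. In acyclic graphs, the criterion is decided on one ancestral subgraph per equation, and it also holds for polynomial equations outside an algebraic set. In the linear Gaussian model, by contrast, the search over ancestral subsets is NP-complete.

These results concern uniqueness at the population level. They give no rates of estimation, and they do not characterize identifiability of linear Gaussian models. It would be interesting to know which graphs remain generically identifiable when the equations and the error density have the same smoothness.
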